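\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tL}{\tilde L}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Model-Free Hamiltonian Identification\\ from a Single Probe Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A qubit coupled to an unknown quantum system records information about that system in its own dynamics.
When the system is at infinite temperature, the simplest record is the autocorrelation of one Pauli operator of the qubit.
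Quantum Krylov Learning converts this function into a Jacobi matrix without assuming a model.
The further step to the Hamiltonian has so far relied on a parametric model or on additional control.
We prove that neither is needed for a generic system.
For every bath dimension $d_b\ge3$ and almost every Hamiltonian, one autocorrelation determines the Hamiltonian
among all Hamiltonians of the same or smaller dimension, up to the evident symmetries of the measurement.
The Lanczos coefficients of a single Pauli operator are therefore a complete invariant.
The main step is a phase-retrieval theorem.
Almost every complex orthogonal projection of half rank is fixed, up to evident symmetries, by the moduli of its entries,
although the data barely outnumber the unknowns.
We also treat local Hamiltonians, which form a set of measure zero.
On any connected graph with at least three qubits, almost every real spin Hamiltonian is determined among all real Hamiltonians, local or not.
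With all three probe axes, the remaining freedom is a bath unitary, an energy shift, and one reflection,
and the interaction graph and couplings of a generic real two-body system can be read off.
For a fixed generic system, $O(1/\varepsilon^2)$ shots give precision $\varepsilon$.
We do not bound the dependence of this cost on the system size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many quantum systems can be observed only through a small controllable part.
A defect spin surrounded by nuclear spins is a typical example.
The defect can be prepared and measured, while its surroundings are hot and cannot be addressed.
One would like to infer the Hamiltonian of the whole system from this limited record.

Rigorous results of this kind usually start from a model.
The couplings of certain spin chains can be recovered from an end spin~\cite{bmn,dpk},
and time-trace methods decide identifiability within a given parametric family~\cite{zs,sc}.
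Quantum probe tomography identifies generic translation-invariant nearest-neighbor models
from Gibbs states at tunable temperature~\cite{cch}.
Other results start from control.
A fully controllable system is identifiable up to unitary equivalence~\cite{by},
and fast gates on every qubit allow efficient learning through one readout qubit~\cite{liu}.
Little is known with neither a model nor control.
Jordan, Shaji, and Sudarshan analyzed a bath consisting of one qubit~\cite{jss}.
Jagadish and Shaji argued, by counting equations, that tomography of a qubit should reveal its coupling
to a maximally mixed bath of any finite dimension~\cite{js}.
Such a count does not show that the equations are independent or that their solution is unique.

Matsuura, Kawamura, Salfi, and Iso recently studied this minimal setting under the name
\emph{Quantum Krylov Learning} (QKL)~\cite{qkl}.
They showed that the infinite-temperature autocorrelation of a probe observable
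determines its operator Krylov Jacobi matrix.
They also noted several transformations of the Hamiltonian that leave this matrix unchanged,
and concluded that a model is needed to obtain individual couplings.
A subsequent state-import protocol accordingly fits a prescribed model to the autocorrelation~\cite{qni}.

This leaves a basic question. How much of the Hamiltonian is lost in passing to the Jacobi matrix?

Our central result is that generically nothing is lost beyond the evident symmetries
(Theorem~\ref{thm:main}).
The competing Hamiltonian is arbitrary.
It need not be local, generic, or close to the true one, and the bath dimension need not be known.
One simply takes the smallest bath that reproduces the data.

The difficulty lies in the phases.
In the energy eigenbasis the probe observable is a $D\times D$ matrix $M$, where $D$ is the total dimension.
The autocorrelation contains only the moduli $|M_{jk}|$.
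These supply $D^2/2-D/2$ numbers for $D^2/2-D+1$ unknowns, so the relative surplus vanishes as the system grows.
We show that the relation $M^2=\id$ nevertheless fixes all phases (Theorem~\ref{thm:phase}).
The proof continues one diagonal entry of $M$ beyond its physical range.
When this entry tends to infinity, the measured quantities become linear in the unknown matrix,
and the problem can be solved explicitly.
We then show that no additional solution can appear on the way back.

A statement about almost every matrix says nothing about local Hamiltonians.
We treat these by a separate argument, under the assumption that the Hamiltonian is real (Theorem~\ref{thm:local}).
Locality is again not imposed on the competitor.
The qubits of the bath and their interaction graph then become outputs of the reconstruction
(Proposition~\ref{prop:graph}).

Section~\ref{sec:setup} describes the measurement and its symmetries.
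Section~\ref{sec:main} presents the identification theorem, and Sec.~\ref{sec:local} treats local Hamiltonians and couplings.
Section~\ref{sec:shots} considers finite data.
Section~\ref{sec:discussion} compares the results with earlier work and states their limits,
and Sec.~\ref{sec:conclusion} concludes.
The appendices contain the complete proofs.

\section{Setup and Observables}
\label{sec:setup}

The Hilbert space is $\CC^2\otimes\CC^{d_b}$, with dimension $D=2d_b$.
The first factor is the probe and the second is the bath.
The Hamiltonian $H$ is an unknown time-independent Hermitian matrix.
We write $\sigma^\alpha$, $\alpha\in\{x,y,z\}$, for the Pauli operators of the probe,
and $\sigma^\alpha(t)=e^{iHt}\sigma^\alpha e^{-iHt}$.

In one shot the probe is prepared in an eigenstate of $\sigma^\beta$, with the bath maximally mixed.
The system evolves freely for a time $t$, and $\sigma^\alpha$ is measured.
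Half the difference of the mean outcomes for the two eigenstates is
\begin{equation}
C_{\alpha\beta}(t)=\frac1D\tr\bigl[\sigma^\alpha(t)\sigma^\beta\bigr].
\label{eq:Cab}
\end{equation}
Most of the paper uses a single axis. We put $\sigma=\sigma^z$ and $C_H=C_{zz}$.
In an eigenbasis $H|E_j\rangle=E_j|E_j\rangle$,
\begin{equation}
C_H(t)=\frac1D\sum_{j,k}|M_{jk}|^2e^{i(E_j-E_k)t},\qquad M_{jk}=\langle E_j|\sigma|E_k\rangle.
\label{eq:C}
\end{equation}
The matrix $M$ is a traceless Hermitian involution, that is, $M=M^\dagger$, $M^2=\id$, and $\tr M=0$.

The Lanczos process for $[H,\cdot\,]$, started at $\sigma$ and run until it terminates,
gives a Jacobi matrix $J$ with off-diagonal entries $\beta_1,\beta_2,\dots$~\cite{qkl,parker}.
One has $C_H(t)=(e^{iJt})_{00}$, and $J$ and $C_H$ determine each other.
Every statement about $C_H$ below is therefore also a statement about the Lanczos coefficients.

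We call $H'$ \emph{equivalent} to $H$, and write $H'\sim H$, if
\begin{equation}
H'=\pm\,UHU^{-1}+c\,\id,\qquad U\sigma U^{-1}=\pm\sigma,
\label{eq:equiv}
\end{equation}
where $c$ is real, $U$ is unitary or antiunitary, and the two signs are independent.
Since $C_H$ is real and even in $t$, equivalent Hamiltonians have the same autocorrelation.

For Hamiltonians, ``almost every'' refers to Lebesgue measure on the linear space under discussion.
For traceless Hermitian involutions it refers to the unitarily invariant measure.

\section{Model-Free Identification of the Hamiltonian}
\label{sec:main}

\subsection{Energy levels and transition strengths}

The frequencies in Eq.~\eqref{eq:C} are observed without their labels $(j,k)$.
We call $H$ \emph{nonresonant} if $M_{jk}\ne0$ for all $j\ne k$,
and $\sum_jc_jE_j\ne0$ for every nonzero integer vector $c$ with $\sum_jc_j=0$.
This condition allows the labels to be restored.

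\begin{lemma}[Labeling of the Bohr frequencies]
\label{lem:levels}
Let $H$ be nonresonant. Let $H'$ have total dimension at most $D$ and satisfy $C_{H'}=C_H$.
Then $H'$ has dimension $D$, and its levels can be labeled so that
$E'_j=\pm E_j+c$, with a common sign, and $|M'_{jk}|=|M_{jk}|$ for all $j,k$.
\end{lemma}

This is an elementary case of recovering a set from its differences~\cite{rs,ranieri}.
A proof is included in Appendix~\ref{app:levels}.

\subsection{Phase retrieval and the identification theorem}

The remaining task is to recover $M$ from its moduli.

\begin{theorem}[Phase retrieval for Hermitian involutions]
\label{thm:phase}
Let $D\ge6$ be even. Almost every traceless Hermitian involution $M$ of size $D$ has the following properties.
\begin{itemize}
\item[(a)] If $M'$ is a traceless Hermitian involution with $|M'_{jk}|=|M_{jk}|$ for all $j,k$,
then $M'=\pm\Lambda M\Lambda^\dagger$ or $M'=\pm\Lambda\overline M\Lambda^\dagger$ for a diagonal unitary $\Lambda$.
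\item[(b)] A tangent vector at $M$ that preserves all $|M_{jk}|^2$ to first order has the form $[A,M]$,
with $A$ diagonal and anti-Hermitian.
\end{itemize}
\end{theorem}

Equivalently, this is a statement about the projection $(\id+M)/2$, which has rank $D/2$.
Together with Lemma~\ref{lem:levels} it gives the main result.

\begin{theorem}[Model-free identification]
\label{thm:main}
Let $d_b\ge3$. For almost every Hermitian $H$ on $\CC^2\otimes\CC^{d_b}$ the following holds.
If $H'$ is any Hermitian matrix on $\CC^2\otimes\CC^{d_b'}$ with $d_b'\le d_b$ and $C_{H'}=C_H$,
then $d_b'=d_b$ and $H'\sim H$.
\end{theorem}

In particular, the conclusion holds with probability one for $H_0+\gamma V$,
where $H_0$ is arbitrary, $\gamma>0$ is arbitrarily small, and $V$ is drawn from the Gaussian unitary ensemble.

\paragraph{Sketch of the proof.}
Theorem~\ref{thm:phase} is proved in three steps.

(I) Delete the last row and column of $M$, and put $\tau=-M_{DD}$.
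After rephasing, the remaining block is $\tL+\tau rr^\T$.
Here $r$ is a known positive unit vector and $\tL$ is an unknown Hermitian involution on $r^\perp$.
Physically $|\tau|<1$, but the problem makes sense for every $\tau$.
As $\tau\to\infty$, the leading term of the data gives the real part of $\tL$.
This leaves $2^{d_b-1}$ candidates.
Near an explicit example, the next term excludes all of them except $\tL$ and its complex conjugate.

(II) As the true matrix moves, a new solution can appear only where the differential of the data map loses rank.
We show that this happens in codimension at least two.
After complexification, a hypersurface of such points would have to reach infinity,
where the linearization of step (I) rules it out.

(III) A set of codimension two does not disconnect the parameter space.
The number of solutions is therefore the same almost everywhere, including the physical range.

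Appendix~\ref{app:phase} gives the details.

\section{Local Hamiltonians and Reconstruction of the Couplings}
\label{sec:local}

\subsection{Identification on an arbitrary graph}

Let $G$ be a connected graph on $N\ge3$ qubits, and let qubit $1$ be the probe.
A Hamiltonian is \emph{real} if its matrix in the computational basis is real.
We call a real linear space $\cF$ of such Hamiltonians \emph{admissible} if it contains
\begin{equation}
X_i,\ Z_i\quad(i=1,\dots,N),\qquad Z_iZ_j\quad(ij\text{ an edge of }G).
\label{eq:admissible}
\end{equation}
The smallest example is the mixed-field Ising model with site-dependent parameters.
Other examples are the XXZ ring of Ref.~\cite{qkl} with disorder in the terms~\eqref{eq:admissible},
the space of all real two-body Hamiltonians on $G$, and the space of all real symmetric matrices.

\begin{theorem}[Identification of real local Hamiltonians]
\label{thm:local}
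Let $\cF$ be admissible. For almost every $H\in\cF$ the following holds.
If $H'$ is any real symmetric matrix on $\CC^2\otimes\CC^{d_b'}$ with $2d_b'\le2^N$ and $C_{H'}=C_H$,
then $2d_b'=2^N$ and Eq.~\eqref{eq:equiv} holds with a real orthogonal $U$.
\end{theorem}

The proof is in Appendix~\ref{app:local}.
In the real case the missing phases are signs.
A wrong choice of signs gives a linear relation with constant coefficients among products of matrix elements.
Analytic continuation in the couplings permutes the energy levels, and turns one such relation into too many.

\subsection{The bath Hamiltonian and its interaction graph}

With one axis, the unitary in Eq.~\eqref{eq:equiv} may act on the bath conditionally on the probe.
Measuring all three axes removes this freedom.
One discrete symmetry remains. Define
\begin{equation}
H^\sharp=-\sigma^y\,\overline H\,\sigma^y .
\end{equation}
The antiunitary $\Theta$ given by complex conjugation followed by $\sigma^y$ reverses all three probe Pauli operators.
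It also satisfies $\Theta e^{-iHt}\Theta^{-1}=e^{-iH^\sharp t}$.
Hence $H$ and $H^\sharp$ have the same functions $C_{\alpha\beta}$.

\begin{theorem}[Identification up to a bath unitary]
\label{thm:bath}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:local}, the following holds for almost every $H$.
If the competitor $H'$ reproduces all nine functions $C_{\alpha\beta}$, then $H'$ or $H'^{\,\sharp}$ equals
$(\id\otimes W)H(\id\otimes W)^\dagger+c\,\id$ for a bath unitary $W$ and a real number $c$.
\end{theorem}

A control field on the probe is unchanged by $\sharp$.
The free dynamics of the probe therefore determines its signal after every sequence of unitary probe pulses.

A bath unitary hides the division of the bath into qubits.
For a two-body system this division can be computed from the Hamiltonian.

\begin{proposition}[Graph and couplings]
\label{prop:graph}
Let $\cF$ be spanned by all $X_i$ and $Z_i$, and by $X_iX_j$, $X_iZ_j$, $Z_iX_j$, $Z_iZ_j$, and $Y_iY_j$ on the edges of $G$.
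For almost every $H\in\cF$, take any real Hamiltonian of least dimension that reproduces the functions $C_{\alpha\beta}$.
From it one can construct $N$, $G$, and all couplings of $H$,
up to relabeling of the bath qubits, single-qubit rotations of the bath qubits, and the reflection $\sharp$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:bath}.

\section{Robustness to Finite Data}
\label{sec:shots}

Suppose now that $D$ is known, that $H$ has been shifted to be traceless, and that $\|H\|\le h$.
Let $\mathcal K$ be the set of all traceless Hermitian matrices of norm at most $h$.
In the setting of Theorem~\ref{thm:local}, keep only the real ones.
Estimate $C_H$ at the times $t_k=k\pi/(4h)$, for $1\le k\le N_t=2D^2$.
Let $\hat H\in\mathcal K$ minimize $\max_k|C_{\hat H}(t_k)-\hat C(t_k)|$, where $\hat C$ is the empirical estimate.

\begin{theorem}[Finite shots]
\label{thm:shots}
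For almost every $H$ in the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:local},
there is a finite constant $\chi=\chi(H,h)$ with the following property.
For all $\varepsilon,\eta\in(0,1)$, a total of
\begin{equation}
N_{\rm tot}=2N_t\Bigl\lceil\frac{4\chi^2}{\varepsilon^2}\ln\frac{2N_t}{\eta}\Bigr\rceil
\end{equation}
shots gives $\min_{H'\sim H}\|\hat H-H'\|\le\varepsilon$ with probability at least $1-\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:shots}.
The estimator uses no model, and the observation window does not grow with the precision.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with related methods}

Table~\ref{tab:comparison} lists the resources and conclusions of the closest approaches.
References~\cite{cch,liu} give efficient algorithms within their model classes.
The present results make no efficiency claim, and remove both the model class and the control.

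\begin{table}[tbp]
\centering\small
\caption{Hamiltonian identification through a probe. All approaches use probe preparation or probe operations, and probe readout.}
\label{tab:comparison}
\begin{tabular}{@{}p{40mm}p{46mm}p{66mm}@{}}
\toprule
Approach & Further resources & Conclusion\\
\midrule
Time traces~\cite{dpk,zs,sc} & Parametric model & Parameters of particular families\\
Probe tomography~\cite{cch} & Parametric model, tunable temperature & Generic translation-invariant couplings\\
Local readout~\cite{liu} & Two-body model, gates on all qubits & All couplings, at the Heisenberg limit\\
System identification~\cite{by} & Controllability & $H$ up to unitary equivalence\\
QKL~\cite{qkl} & Maximally mixed bath & Jacobi matrix, for every $H$\\
This work & Maximally mixed bath & $H$ up to Eq.~\eqref{eq:equiv}, for almost every $H$\\
\bottomrule
\end{tabular}
\end{table}

Cotler, Penington, and Ranard asked whether the spectrum determines a Hamiltonian among \emph{local} Hamiltonians~\cite{cpr}.
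That question is different from ours.
Our competitors include every matrix with the correct spectrum, so the levels alone exclude none of them.

Recovering a general unitary matrix from its moduli is a classical problem,
which has nontrivial ambiguities already in size four~\cite{amm}.
A generic matrix is known to be fixed, up to diagonal similarity and transposition, by all of its principal minors~\cite{loewy}.
Theorem~\ref{thm:phase} needs only the information in the minors of orders one and two.
The idea of counting solutions across a singular set of codimension two is borrowed from rigidity theory~\cite{ght},
and arguments that reduce generic uniqueness to one example also appear in Refs.~\cite{cch,cpr}.
The new ingredients here are the linearization at $\tau=\infty$ and the resulting bound on the singular set.

\subsection{Scope of the reconstruction}

The restriction on the dimension of the competitor is necessary.
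The chain $\frac12\sum_n\beta_n(X_nX_{n+1}+Y_nY_{n+1})$, probed by $X_1$, has Lanczos coefficients $\beta_n$
(compare Ref.~\cite{dpk}).
Every autocorrelation is thus reproduced by a free-fermion chain, generically with $D(D-1)+1$ qubits.

It is also essential that the probe observable have only two eigenvalues.
Suppose that it has $d_p\ge3$ distinct eigenvalues of equal multiplicity.
Its matrix in the energy eigenbasis then has $D^2(1-1/d_p)-(D-1)$ parameters modulo rephasing.
This exceeds the number $D(D-1)/2$ of off-diagonal moduli.
A generic autocorrelation then comes from a continuum of inequivalent Hamiltonians.

The constant $\chi$ in Theorem~\ref{thm:shots} is obtained by compactness and may grow very rapidly with $D$.
The minimization that defines $\hat H$ is nonconvex.
Finally, the theorems are generic statements.
They do not certify a specified Hamiltonian, such as a translation-invariant one.

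\subsection{Open directions}

Theorem~\ref{thm:local} assumes that both Hamiltonians are real.
For complex local families, the argument of Appendix~\ref{app:local} still gives nonresonance, and hence the levels and the moduli.
We have not proved that the phases are then unique among all competitors.
A second problem is to bound $\chi$, in particular to decide whether a number of shots polynomial in $D$ suffices for a random Hamiltonian.

\section{Conclusion}
\label{sec:conclusion}

For a generic closed system, the Jacobi matrix of one probe Pauli operator contains the whole Hamiltonian,
up to the symmetries of the measurement.
The same holds for real local Hamiltonians on every connected graph with at least three qubits, within the class of all real Hamiltonians.
Probe preparation, free evolution, and probe readout are thus sufficient in principle for Hamiltonian identification without a model.

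\appendix

\section{Labeling of the Frequencies and Proof of Theorem~\ref{thm:main}}
\label{app:levels}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
The function $C_H$ contains exactly $D(D-1)$ nonzero frequencies.
Hence $H'$ has $D$ distinct levels, and their nonzero differences are exactly the numbers $E_j-E_k$, each occurring once.
Shift $H'$ so that one level is zero.
The other levels then have the form $E_a-E_b$, for $D-1$ distinct ordered pairs $(a,b)$ with $a\ne b$.

For two such pairs, $(E_a-E_b)-(E_{a'}-E_{b'})$ must again equal some $E_j-E_k$.
By nonresonance this is an identity of integer vectors, which forces $a=a'$ or $b=b'$.
If $(a,b)$ and $(a,b')$ both occur, a third pair with a different first index would need second index equal to both $b$ and $b'$.
Thus all pairs share their first index, or all share their second index.
The levels of $H'$ are therefore $\{E_a-E_k\}_k$ or $\{E_j-E_b\}_j$.
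Comparing weights in Eq.~\eqref{eq:C} gives the off-diagonal moduli.
The diagonal moduli follow because the rows of $M$ and $M'$ are unit vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lebesgue measure has the same null sets as the Gaussian unitary ensemble.
In that ensemble the eigenvalues have a density and the eigenbasis can be taken Haar distributed.
Hence almost every $H$ is nonresonant, and its matrix $M$ satisfies Theorem~\ref{thm:phase}.
Apply Lemma~\ref{lem:levels} and then Theorem~\ref{thm:phase}(a).
After rephasing the eigenvectors of $H'$, we have $M'=\pm M$ or $M'=\pm\overline M$.
Extend $|E_j\rangle\mapsto|E'_j\rangle$ linearly in the first case and antilinearly in the second.
The resulting map $U$ satisfies Eq.~\eqref{eq:equiv}.
\end{proof}

\section{Proof of Theorem~\ref{thm:phase}}
\label{app:phase}

Put $q=D/2-1\ge2$ and $n=2q+1=D-1$.
Let $\mathcal O$ be the complex manifold of all complex $D\times D$ matrices with $M^2=\id$ and $\tr M=0$.
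With $\circ$ denoting the entrywise product, define
\[
f(M)=M\circ M^\T .
\]
For Hermitian $M$ this is the matrix of squared moduli.
The map $f$ is invariant under transposition and under conjugation by invertible diagonal matrices, which we call the torus.
We use standard facts on the dimension of algebraic and semialgebraic sets~\cite{harris,bcr}.

\subsection{Coordinates and linearization at infinity}
\label{app:coordinates}

The eigenspaces $(W^+,W^-)$ of $M$ identify $\mathcal O$ with the transversal pairs in
$\mathbb G=\mathrm{Gr}(q+1,D)^2$.
This is a projective variety of dimension $2(q+1)^2$.

Take $v,w\in\CC^n$ with $w^\T v=1$, and a splitting of $V=\ker w^\T$ into two $q$-dimensional subspaces $V^\pm$.
Let $L$ act as $\pm1$ on $V^\pm$ and annihilate $v$. For $\tau\in\CC$ put
\begin{equation}
M=\begin{pmatrix}L+\tau vw^\T&(1+\tau)v\\(1-\tau)w^\T&-\tau\end{pmatrix}\in\mathcal O .
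\label{eq:chart}
\end{equation}
For $\tau\ne\pm1$ its eigenspaces are
\begin{equation}
W^+=V^+\oplus\CC(v,\xi),\qquad W^-=V^-\oplus\CC(v,-1),\qquad \xi=\frac{1-\tau}{1+\tau}.
\label{eq:eigenspaces}
\end{equation}
These formulas make sense for all $\xi\in\CC\setminus\{0\}$, including $\xi=-1$, which is $\tau=\infty$.

The pair $(W^+,W^-)$ determines the parameters.
Indeed, $V^\pm=W^\pm\cap(\CC^n\oplus0)$, and the projections of $W^\pm$ to $\CC^n$ meet in $\CC v$.
The condition $(v,-1)\in W^-$ fixes the scale of $v$, and then $w$ and $\xi$ follow.
There are $(2n-1)+2q^2+1=2(q+1)^2$ parameters.
An injective holomorphic map between manifolds of equal dimension is an open embedding,
so Eq.~\eqref{eq:eigenspaces} parametrizes an open subset of $\mathbb G$.

Where all $v_j\ne0$, this open set is the product of the torus $(\CC^*)^n$ and the slice $v=(1,\dots,1)^\T$.
Let $\cS$ be this slice, with coordinates $(w,L,\tau)$, where we now allow every $\tau\in\CC\cup\{\infty\}$.
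It has dimension $m=2q^2+n$.
With $Q=\diag(w)$, the entries of $f(M)$ on $\cS$ are
\begin{equation}
f_{DD}=\tau^2,\quad f_{jD}=(1-\tau^2)w_j,\quad (f_{jk})_{j,k\le n}=\tau^2ww^\T+F,\qquad
F=\tau(QL+L^\T Q)+L\circ L^\T .
\label{eq:data}
\end{equation}
We therefore study the map
\[
\Phi(w,L,\tau)=(w,\tau,F).
\]
Near $\tau=\infty$ we put $u=1/\tau$ and replace $(\tau,F)$ by $(u,uF)$, which is holomorphic at $u=0$.
A point of $\cS$ is \emph{critical} if $d\Phi$ is not injective there.
For $\tau\ne0,\pm1,\infty$, Eq.~\eqref{eq:data} shows that this is equivalent to $\mathrm{rank}\,df<m$.

At $u=0$ the quantity $uF=QL+L^\T Q$ is linear in $L$.
A vector in the kernel of $d\Phi$ there leaves $w$ and $u$ fixed.
It is thus an endomorphism $\dot L$ of $V$ such that
\begin{equation}
\dot LL+L\dot L=0,\qquad \dot L\text{ is skew for the bilinear form }Q|_V .
\label{eq:kernel}
\end{equation}

Near a vector $w$ with positive entries, put $r_j=\sqrt{w_j}$ and
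\[
\tL=Q^{1/2}LQ^{-1/2}=S+K,\qquad S=S^\T,\quad K=-K^\T .
\]
Then $\tL r=\tL^\T r=0$ and $\tL^2=\id-rr^\T$, so that
\begin{equation}
S^2+K^2=\id-rr^\T,\qquad SK+KS=0 .
\label{eq:SK}
\end{equation}
Given $w$, the matrix $uF$ carries the same information as
\begin{equation}
\Psi_{jk}=\frac{uF_{jk}}{2r_jr_k}=S_{jk}+\frac u2\,\frac{(S_{jk})^2-(K_{jk})^2}{r_jr_k}.
\end{equation}
Every word of length three in $\tL$ and $\tL^\T$ has two cyclically adjacent equal letters, so its trace is $\tr\tL=0$.
Hence $\tr S^3=0$.
It follows that $\Gamma=\frac{2}{3u}\tr\Psi^3$ extends holomorphically to $u=0$, where
\begin{equation}
\Gamma=\sum_{j,k}\frac{(S^2)_{jk}(S_{jk})^2}{r_jr_k}-\gamma,\qquad
\gamma=\sum_{j,k}\frac{(S^2)_{jk}(K_{jk})^2}{r_jr_k}.
\label{eq:Gamma}
\end{equation}
Put $\hat\Phi=(w,u,\Psi,\Gamma)$.
For $u\ne0$ the last entry is a function of the others.
There, $\hat\Phi$ and $\Phi$ have the same fibers and the same critical points.

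Finally, let $\cS_\RR\subset\cS$ be defined by $w_j>0$, $0<\tau<\infty$, and $\tL=\tL^\dagger$.
It is a connected semialgebraic analytic manifold of real dimension $m$.
It fibers over the pairs $(w,\tau)$ with a compact Grassmannian as fiber,
so $\Phi$ is proper as a map from $\cS_\RR$ to the set of triples with positive $w$ and $\tau$.
The points given by $\tL$ and $\overline{\tL}$ have the same image.

\subsection{Uniqueness near an explicit family}

Take $w_j=1/n$. For $1\le a\le q$ let $c_a$ and $s_a$ be the vectors with entries
$\sqrt{2/n}\cos(2\pi aj/n)$ and $\sqrt{2/n}\sin(2\pi aj/n)$.
They form an orthonormal basis of $r^\perp$.
Put $R_a=c_as_a^\T-s_ac_a^\T$, and define the point $z(\theta)$ at $u=0$ by
\begin{equation}
S=\sum_a\cos\theta_a\,(c_ac_a^\T-s_as_a^\T),\qquad K=i\sum_a\kappa_aR_a,\qquad \kappa_a=\sin\theta_a .
\label{eq:fourier}
\end{equation}
The angles are distinct numbers in $[0,\pi/2)$. The matrix $\tL=S+K$ is Hermitian.

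\begin{lemma}[Behavior at infinity]
\label{lem:fourier}
(a) There is a nonempty open subset of $\cS_\RR$ whose points are not critical
and lie in fibers of $\Phi|_{\cS_\RR}$ with at most two points.
(b) If $\theta_1=0$ and the other angles are generic, then $z(\theta)$ is not a limit of critical points of $\cS$ with $u\ne0$.
\end{lemma}

\begin{proof}
On $r^\perp$ the matrix $S$ has the distinct nonzero eigenvalues $\pm\cos\theta_a$.
Therefore
\begin{equation}
\text{an antisymmetric matrix on $r^\perp$ that anticommutes with $S$ has the form }\textstyle\sum_at_aR_a .
\label{eq:anti}
\end{equation}
A solution of Eq.~\eqref{eq:kernel}, conjugated by $Q^{1/2}$, is antisymmetric and anticommutes with $\tL$.
By transposition it anticommutes with $\tL^\T$, and hence with $S$ and $K$.
So it equals $\sum_at_aR_a$ with $t_a\kappa_a=0$ for every $a$.

Next we evaluate $\gamma$.
Put $g_a=1-\kappa_a^2$, and extend $g$ to an even function on $\mathbb Z_n$ with $g_0=0$.
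With $\phi=2\pi(k-j)/n$,
\[
(S^2)_{jk}=\frac2n\sum_{l=1}^qg_l\cos l\phi,\qquad K_{jk}=\frac{2i}n\sum_{a=1}^q\kappa_a\sin a\phi .
\]
Summing over the $n$ values of $\phi$ gives
$\sum_\phi\sum_lg_l\cos l\phi\,\sin a\phi\,\sin b\phi=\frac n4(g_{a-b}-g_{a+b})$.
Hence
\begin{equation}
\gamma=-2\sum_{a,b=1}^q\kappa_a\kappa_b\,(g_{a-b}-g_{a+b}).
\label{eq:gamma}
\end{equation}
This formula holds for $\kappa_a$ of either sign.
For $a\ne b$, the residues $a\pm b$ are nonzero, and $a+b\not\equiv\pm(a-b)$ because $n$ is odd.
The pair $\{a,b\}$ thus contributes a nonzero polynomial, which is odd in $\kappa_a$ and $\kappa_b$ and even in the other variables.
Contributions of different pairs cannot cancel.

(a) Take generic angles, all positive. Then $z(\theta)$ and its complex conjugate are not critical.
Consider a point with Hermitian $\tL'$ and the same value of $\hat\Phi$.
It has the same $S$.
By Eqs.~\eqref{eq:SK} and~\eqref{eq:anti}, it is obtained by changing the signs of some of the $\kappa_a$.
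Unless none or all of them are changed, the change in Eq.~\eqref{eq:gamma} is a nonzero polynomial, and so is nonzero at generic angles.
The Hermitian fiber of $\hat\Phi$ therefore consists of $z(\theta)$ and its conjugate.

The map $\hat\Phi$ is injective near each of these two points.
By compactness of the Grassmannian, every Hermitian point close enough to $z(\theta)$ has its Hermitian fiber inside these two neighborhoods.
Restricting to small $u>0$ proves (a).

(b) Now the kernel of $d\Phi$ is spanned by $R_1$, which is the direction $\partial/\partial\theta_1$.
At $\theta_1=0$ we have $\partial S/\partial\theta_1=0$ and
\[
\frac{\partial\gamma}{\partial\theta_1}=-4\sum_{b=2}^q\kappa_b(g_{b-1}-g_{b+1}).
\]
The part of this sum that is odd in $\kappa_2$ is $\kappa_2(1-g_3)$.
It equals $\kappa_2\kappa_3^2$ if $n\ge7$ and $\kappa_2^3$ if $n=5$.
Thus $\partial\Gamma/\partial\theta_1\ne0$ for generic $\theta_2,\dots,\theta_q$.
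So $d\hat\Phi$ is injective at $z(\theta)$ and in a complex neighborhood of it.
That neighborhood has no critical point with $u\ne0$.
\end{proof}

\subsection{Codimension of the critical set}

\begin{proposition}[Small critical set]
\label{prop:critical}
In the part of $\cS$ where $\tau\ne0,-1,\infty$, the critical set has complex codimension at least two.
\end{proposition}

The proof has four steps.

\paragraph{Step (i), the linear problem.}
Let $L$ be a traceless involution of a $2q$-dimensional space $V$, and let $Q$ be a symmetric bilinear form on $V$.
Call $(Q,L)$ \emph{singular} if Eq.~\eqref{eq:kernel} has a nonzero solution.
Fix $L$ and write, relative to $V^+\oplus V^-$,
\[
Q=\begin{pmatrix}Q_+&Q_0\\Q_0^\T&Q_-\end{pmatrix},\qquad
\dot L=\begin{pmatrix}0&A\\B&0\end{pmatrix}.
\]
We claim that among the forms with $\det Q_0\ne0$, the singular ones have codimension at least two.

The set $\det Q_+=\det Q_-=0$ has codimension two, so by symmetry we may assume $\det Q_+\ne0$.
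Changes of basis in $V^+$ and $V^-$ act transitively on the invertible pairs $(Q_+,Q_0)$.
We may therefore take $Q_+=Q_0=\id$ and count the codimension in $Q_-$.
Then $Q\dot L$ is antisymmetric exactly when $A$ and $B$ are antisymmetric and $A=BQ_-$.
This forces $BQ_-=Q_-B$.
If all eigenspaces of $Q_-$ are one-dimensional, then $B$ is a polynomial in $Q_-$.
It is then symmetric, so $B=0$ and $A=0$.
Otherwise $Q_--\lambda\id$ has corank at least two for some $\lambda$.
Symmetric matrices of corank at least two have codimension three, so these $Q_-$ have codimension at least two.
This proves the claim.

The group $\mathrm{GL}(V)$ acts transitively on the involutions $L$ and on the forms of each fixed rank.
We obtain two consequences.
For a fixed nondegenerate $Q$, the singular $L$ with $\det Q_0\ne0$ have codimension at least two.
For a fixed $Q$ of corank one, a generic $L$ is not singular.
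The latter follows from the nonsingular example $Q_+=Q_0=\id$, $Q_-=\diag(1,2,\dots,q)$, which has corank one.

\paragraph{Step (ii), hypersurfaces at infinity.}
Let $\cS_\infty=\{u=0\}\subset\cS$.
We show that no hypersurface of $\cS_\infty$ consists of limits of critical points with $u\ne0$.

On the slice, $v$ is $Q$-orthogonal to $V$ and $v^\T Qv=1$.
The corank of $Q|_V$ is therefore the number of vanishing $w_j$.
Points with two vanishing $w_j$ have codimension two in $\cS_\infty$.
By step (i), so do critical points with exactly one vanishing $w_j$.
The other critical points lie, up to a set of codimension at least two, in
\[
\Sigma=\{\text{all }w_j\ne0\text{ and }V^-\cap(V^+)^{\perp_Q}\ne0\}.
\]
For fixed $(w,V^+)$, the last condition defines an irreducible Schubert hypersurface in the Grassmannian of subspaces $V^-$.
Thus $\Sigma$ is an open subset of a bundle with irreducible base and fiber, and is irreducible.

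Limits of critical points are critical.
A hypersurface consisting of such limits must therefore contain all of $\Sigma$.
The point of Lemma~\ref{lem:fourier}(b) belongs to $\Sigma$,
because there $s_1$ lies in the $-1$ eigenspace of $\tL$ and is orthogonal to the $+1$ eigenspace.
That point is not such a limit, which is a contradiction.

\paragraph{Step (iii), every hypersurface reaches infinity.}
Let $\mathcal R=\{M\in\mathcal O:\mathrm{rank}\,df<m\}$.
By Lemma~\ref{lem:fourier}(a) this is a proper subvariety.
Suppose that it has a component of codimension one, and let $\mathcal D$ be its closure in $\mathbb G$.
The torus is connected, so it preserves $\mathcal D$.

The boundary $\Delta=\{W^+\cap W^-\ne0\}$ is a hyperplane section of $\mathbb G$ in the Segre--Pl\"ucker embedding.
Hence $\mathcal D\cap\Delta$ is nonempty, and has a component $\mathcal Y$ of codimension one in $\Delta$.
The set $\dim(W^+\cap W^-)\ge2$ has codimension four in $\mathbb G$.
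At a generic point of $\mathcal Y$, therefore, $W^+\cap W^-=\CC x$ and $W^++W^-=\ker y^\T$, with $y^\T x=0$.

The map to $([x],[y])$ is equivariant under $\mathrm{GL}_D$, which acts transitively on the pairs with $y^\T x=0$.
Taking preimages under this map thus preserves codimension.
The pairs for which at least two of the $2D$ coordinates $x_j,y_j$ vanish have codimension two.
So at most one coordinate vanishes at a generic point of $\mathcal Y$.

The set $\mathcal R$ is invariant under permutations of the indices and under transposition of $M$.
Transposition extends to $\mathbb G$ by taking annihilators, and it exchanges $x$ and $y$.
After applying these symmetries, we may assume that all $x_j\ne0$ and that $y_D\ne0$.
Normalize $x=(v,-1)$ and $y=(w,1)$, so that $w^\T v=1$, and put $V^\pm=W^\pm\cap(\CC^n\oplus0)$.
These subspaces have dimension $q$, lie in $\ker w^\T$, and meet only in zero.
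The point thus has the form~\eqref{eq:eigenspaces} with $\xi=-1$ and all $v_j\ne0$.

By the product structure, $\mathcal Y$ meets $\cS_\infty$ in a hypersurface.
Its points are limits of points of $\mathcal D\cap\cS$ with $u\ne0$, which are critical.
This contradicts step (ii).
Hence $\mathcal R$ has codimension at least two, which proves the proposition away from $\tau=1$.

\paragraph{Step (iv), the value $\tau=1$.}
The hypersurface $\tau=1$ is irreducible, so it suffices to find one noncritical point on it.
Put $B=L+vw^\T$.
The data $(v,w,L)$ are equivalent to triples $(B,v,w)$, where $B$ is an involution of size $n$ and trace $1$,
$Bv=v$, $B^\T w=w$, and $w^\T v=1$.
At $\tau=1$ the map $\Phi$ records $B\circ B^\T$ and $v\circ w$.
We must show that, at a generic triple, only torus directions preserve both to first order.

First consider $B$ alone.
The construction of Appendix~\ref{app:coordinates}, up to Eq.~\eqref{eq:SK}, applies to involutions of size $n$ and trace $1$,
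with subspaces $V^\pm$ of dimensions $q$ and $q-1$.
Choose a real orthonormal basis $e,c_a,s_a$ of the corresponding space $r^\perp$, with $1\le a\le q-1$.
Use Eq.~\eqref{eq:fourier} with distinct angles in $(0,\pi/2)$, and add $ee^\T$ to $S$.
Since $-1$ is not an eigenvalue of $S$, statement~\eqref{eq:anti} still holds.
As before, the kernel at $u=0$ vanishes, and so it vanishes for small $u$.
Thus, for generic $B$, only torus directions preserve $B\circ B^\T$.

After subtracting a torus direction, we may assume $\dot B=0$.
Then $\dot v\in W_1=\ker(B-\id)$, $\dot w\in W_2=\ker(B^\T-\id)$, and $\dot v_j/v_j=-\dot w_j/w_j$ for all $j$.
For fixed $v$ and $w$ with nonzero entries, generic subspaces $W_1\ni v$ and $W_2\ni w$ of dimension $q+1$
can be chosen independently, and they determine $B$.
Hence $\diag(v)^{-1}W_1$ and $\diag(w)^{-1}W_2$ are generic $(q+1)$-dimensional subspaces of $\CC^{2q+1}$ containing $(1,\dots,1)^\T$.
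They meet only in the line spanned by that vector.
So $(\dot v,\dot w)=\lambda(v,-w)$, which is again a torus direction. \qed

\subsection{Continuation to the physical range}

\begin{lemma}[Constant number of solutions]
\label{lem:cover}
Let $\Phi$ be a proper analytic semialgebraic map between semialgebraic analytic manifolds, with connected domain of dimension $m$.
Suppose that $d\Phi$ is injective outside a set of dimension at most $m-2$.
Then the number of points in $\Phi^{-1}(\Phi(z))$ is the same for almost every $z$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the critical set and put $\mathcal C'=\Phi^{-1}(\Phi(\mathcal C))$.
This set is closed because $\Phi$ is proper.
Outside $\mathcal C$ the map is locally injective, so
$\dim(\mathcal C'\setminus\mathcal C)\le\dim\Phi(\mathcal C)\le m-2$.
The complement of $\mathcal C'$ is therefore connected and has full measure.

Let $z_1\notin\mathcal C'$. Its fiber is compact and discrete, say $\{z_1,\dots,z_k\}$.
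By properness, the preimage of a suitable small neighborhood of $\Phi(z_1)$ is a disjoint union of neighborhoods $U_i\ni z_i$.
We may assume that $\Phi$ embeds each $U_i$ as the zero set of analytic functions on that neighborhood.
In a connected neighborhood $U\subset U_1$ of $z_1$, the set $\{z:\Phi(z)\in\Phi(U_i)\}$ is then either all of $U$ or null.
So the number of points in the fiber is almost everywhere constant on $U$.
By connectedness, the constant does not depend on $z_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
The manifold $\cS_\RR$ is open in the fixed set of the antiholomorphic involution
$(w,L,\tau)\mapsto(\bar w,\bar Q^{-1}L^\dagger\bar Q,\bar\tau)$.
A complex subvariety of codimension two therefore meets it in real dimension at most $m-2$.
By Proposition~\ref{prop:critical}, Lemma~\ref{lem:cover} applies to $\Phi|_{\cS_\RR}$.
By Lemma~\ref{lem:fourier}(a), the constant is at most two.
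For almost every point of $\cS_\RR$, the fiber thus consists of the two distinct points given by $\tL$ and $\overline{\tL}$.

Now let $M$ be a traceless Hermitian involution with no zero entry.
Choose the overall sign so that $\tau=-M_{DD}\in(0,1)$, and rephase so that $M_{jD}>0$ for $j\le n$.
The relation $M^2=\id$ then gives
\[
M=\begin{pmatrix}\tL+\tau rr^\T&\sqrt{1-\tau^2}\,r\\ \sqrt{1-\tau^2}\,r^\T&-\tau\end{pmatrix},
\]
where $r$ is a positive unit vector, $\tL r=0$, $\tL^2=\id-rr^\T$, and $\tr\tL=0$.
This matrix is conjugate under the torus to the point of $\cS_\RR$ with $w_j=r_j^2$.
The sign, the $n$ phases, and this point are smooth coordinates for $M$, so null sets correspond.
A competitor $M'$ with the same moduli, normalized in the same way, has the same value of $\Phi$.
For almost every $M$ it therefore has $\tL'=\tL$ or $\tL'=\overline{\tL}$. This proves (a).

Almost every point of $\cS_\RR$ is noncritical.
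There the kernel of $df$ consists of the phase directions, which proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

In this appendix $\sigma$ may be either $Z_1$ or $X_1$.
Let $\Omega$ be the set of matrices with simple spectrum in the complexification of $\cF$.
It contains
\[
H_*=X_1+Z_1+\sum_{i\ge2}2^iZ_i,
\]
so it is the complement of a hypersurface and is connected.
Let $\tilde\Omega$ be the covering space on which the eigenvalues are labeled $E_1,\dots,E_D$.
The spectral projections $P_j$ are holomorphic on $\tilde\Omega$.
A holomorphic function that vanishes identically on no component of $\tilde\Omega$
is nonzero for almost every real $H$, under every labeling.

\paragraph{Claim (I), every even relabeling preserves each component of $\tilde\Omega$.}
It suffices to show that loops in $\Omega$ realize every even permutation of the eigenvalues.
As base point take a generic $H_0=\sum_ih_iZ_i+\sum_{ij}J_{ij}Z_iZ_j$, whose levels are labeled by spin configurations.
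Fix a site $i$. For complex $g$, the eigenvalues of $H_0+gX_i$ are
\[
E_{\rm rest}\pm\sqrt{b(y)^2+g^2},\qquad b(y)=h_i+\sum_jJ_{ij}y_j .
\]
Here $E_{\rm rest}$ is the energy of the terms not involving $i$, and $y$ is the configuration of the neighbors of $i$.
The numbers $b(y)^2$ are distinct and nonzero.
Take a loop in $g$ that avoids the finitely many degeneracies and encloses just one branch point, a root of $b(y)^2+g^2$.
It flips spin $i$ exactly when its neighbors are in the configuration $y$.

Products of these permutations give a NOT gate on each site, a CNOT gate in both directions along each edge,
and a Toffoli gate controlled by two neighbors of its target.
The last exists because $G$ is connected and $N\ge3$.
The CNOT gates give all permutations of the sites, so we obtain these three gates in all positions.
They generate every even permutation of the bit strings, without ancillas~\cite{spmh}. \qed

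Fix a component of $\tilde\Omega$, and write $\equiv$ for equality on it.
By Claim (I), an identity remains true after any even relabeling.
Since $D\ge8$, any four distinct labels can be moved to any other four.
We also use the irreducibility of the zero-sum representation of the alternating group on $k\ge4$ letters.
It implies that an invariant subspace of $\CC^k$ containing one nonzero vector of sum zero contains all such vectors.

Define
\[
d_j=\tr(\sigma P_j),\qquad a_{jk}=\tr(\sigma P_j\sigma P_k),\qquad t_{jlk}=\tr(\sigma P_j\sigma P_l\sigma P_k).
\]
In an eigenbasis that is orthonormal for the standard bilinear form, $M$ is symmetric.
These functions then equal $M_{jj}$, $M_{jk}^2$, and $M_{jl}M_{lk}M_{kj}$.
At $H_*$ the $d_j$ are not all equal, and for each $j$ exactly one $l\ne j$ has $a_{jl}\ne0$.

\paragraph{Claim (II), almost every $H$ is nonresonant.}
If $a_{jk}\equiv0$ for one pair $j\ne k$, then this holds for all pairs, which fails at $H_*$.
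If $\sum_jc_jE_j\equiv0$ for a nonzero vector $c$ of sum zero, then this holds for all such vectors.
This gives $E_1\equiv E_2$, which is false.
There are only countably many integer vectors $c$. \qed

\paragraph{Claim (III), if $j\ne k$ and $\sum_lc_lt_{jlk}\equiv0$ with constants $c_l$, then all $c_l$ are equal.}
Suppose first that $c$ is not constant on the labels other than $j,k$.
Apply an even permutation of those labels that changes $c$, and subtract the two identities.
The result is a nontrivial relation of sum zero.
It follows that $t_{jlk}\equiv t_{jl'k}$ for $l,l'\notin\{j,k\}$, and then for every four distinct labels.
Squaring and canceling $a_{jk}$ gives
\[
a_{jl}a_{kl}\equiv a_{jl'}a_{kl'} .
\]
Take a fifth label $k'$.
Multiply these identities for $(j,k)$ and $(j,k')$, and divide by the one for $(k,k')$.
We obtain $a_{jl}^2\equiv a_{jl'}^2$ for all distinct $j,l,l'$. This fails at $H_*$.

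Thus $c_l=c_0$ for $l\notin\{j,k\}$.
Since $\sigma^2=\id$, we have $\sum_lt_{jlk}\equiv0$.
Subtracting $c_0$ times this identity and canceling $a_{jk}$ leaves
\[
(c_j-c_0)d_j+(c_k-c_0)d_k\equiv0 .
\]
If $c_k\ne c_0$, moving $k$ to another label $k'$ with $j$ fixed gives $d_k\equiv d_{k'}$.
All the $d_l$ are then identical, which fails at $H_*$.
Hence $c_k=c_0$, and likewise $c_j=c_0$. \qed

\paragraph{Recovery of the signs.}
By Claim (III), almost every $H\in\cF$ has the following property.
For $j\ne k$, the only sign vectors $c$ with $\sum_lc_lM_{jl}M_{lk}=0$ are the constant ones.
By Claim (II), we may also assume that Lemma~\ref{lem:levels} applies.

Choose real eigenbases for $H$ and $H'$.
Then $M'_{jk}=\epsilon_{jk}M_{jk}$ for a symmetric sign matrix $\epsilon$.
The relation $M'^2=\id$ shows that $\epsilon_{jl}\epsilon_{kl}$ is independent of $l$.
So all rows of $\epsilon$ agree up to sign, and symmetry gives $\epsilon_{jk}=\pm\lambda_j\lambda_k$ with $\lambda_j=\pm1$.
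The orthogonal map $|E_j\rangle\mapsto\lambda_j|E'_j\rangle$ satisfies Eq.~\eqref{eq:equiv}. \qed

\section{Reconstruction of the Bath and the Couplings}
\label{app:bath}

\begin{proof}[Proof of Theorem~\ref{thm:bath}]
Let $M^\alpha$ be the matrix of $\sigma^\alpha$ in the energy eigenbasis,
and put $\mathbf m_{jk}=(M^x_{jk},M^y_{jk},M^z_{jk})$.
For almost every $H$, all off-diagonal entries of $M^x$ and $M^z$ are nonzero.
In the local case this is Claim (II) of Appendix~\ref{app:local}.
By Lemma~\ref{lem:levels} we may assume $E_j'=E_j$, after a shift and possibly after replacing $H'$ by $H'^{\,\sharp}$.
This replacement preserves reality.
The weights of the frequency $E_j-E_k$ in Eq.~\eqref{eq:Cab} form the matrix $\mathbf m_{jk}\mathbf m_{jk}^\dagger/D$.
Hence
\[
\mathbf m'_{jk}=\zeta_{jk}\mathbf m_{jk},\qquad|\zeta_{jk}|=1,\qquad j\ne k .
\]

We show that $\zeta_{jk}=\pm\lambda_j\bar\lambda_k$ for some phases $\lambda_j$ and a common sign.
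In the real case this was shown at the end of Appendix~\ref{app:local}.
In the complex case we use Fubini's theorem.
For almost every $H$ and almost every unit vector $\mathbf n\in\RR^3$,
the matrix $\sum_\alpha n_\alpha M^\alpha$ has no zero entry and satisfies Theorem~\ref{thm:phase}(a).
If the unconjugated alternative holds for one such $\mathbf n$, the assertion follows.
Otherwise the cubic
\[
t(\mathbf n)=(\mathbf n\cdot\mathbf m_{12})(\mathbf n\cdot\mathbf m_{23})(\mathbf n\cdot\mathbf m_{31})
\]
satisfies $\bar t^{\,2}=(\zeta_{12}\zeta_{23}\zeta_{31})^2t^2$ for almost every $\mathbf n$, and hence as a polynomial.
By unique factorization, conjugation then permutes its three linear factors up to scalars.
Since three is odd, one of the three vectors $\mathbf m_{jk}$ is proportional to a real vector.
This is an analytic condition on the eigenbasis.
It fails when $|E_j\rangle=|0\rangle|b\rangle$ and $|E_k\rangle=|1\rangle|b\rangle$, so it fails almost everywhere.

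After rephasing, $M'^\alpha=\pm M^\alpha+A^\alpha$, with diagonal matrices $A^\alpha$ and a common sign.
For $\alpha=x,z$, the off-diagonal entries of $(M'^\alpha)^2=\id$ give $A^\alpha_{jj}+A^\alpha_{kk}=0$ for all $j\ne k$.
Thus $A^x=A^z=0$, and $M'^y=iM'^xM'^z=M^y$.
The matrix $M^y$ is not diagonal, because it is nonzero and anticommutes with $M^x$, whose off-diagonal entries are all nonzero.
The common sign is therefore $+$.
The unitary $|E_j\rangle\mapsto|E_j'\rangle$ commutes with all probe operators, so it has the form $\id\otimes W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
By Theorem~\ref{thm:bath} we know $H$ or $H^\sharp$, up to a shift and a bath unitary.
These two differ only in the signs of some couplings.
It suffices to construct the operator algebras of the individual qubits from $H$ and the probe algebra, in a basis-independent way.

Suppose that the qubits in a set $I$ have been found, starting from $I=\{1\}$, and fix $i\in I$.
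As $P$ ranges over the traceless Hermitian operators on qubit $i$, the traceless parts of $\tr_I(PH)$ form a linear space.
Its elements are sums of single-qubit operators on the neighbors $j\notin I$ of $i$.
It contains
\[
B_y=\sum_jJ^{yy}_{ij}Y_j,\qquad B_z=\sum_j\bigl(J^{zx}_{ij}X_j+J^{zz}_{ij}Z_j\bigr).
\]
The map $[B_y,[B_y,\cdot\,]]$ multiplies the $j$th summand of $B_z$ by $4(J^{yy}_{ij})^2$.
For almost every $H$ these numbers are distinct and nonzero, and the summands are nonzero.
A polynomial in this map then isolates each summand.
A commutator with $B_y$, followed by one more commutator, gives the other two directions on qubit $j$.

The Lie algebra generated by this space, after multiplication by $\sqrt{-1}$, is therefore $\bigoplus_j\mathfrak{su}(2)_j$.
Its simple ideals are the new qubits.
Since $G$ is connected, repeating the step finds every qubit.
Choosing Pauli operators in each ideal and expanding $H$ gives the graph and the couplings.
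\end{proof}

\section{Proof of Theorem~\ref{thm:shots}}
\label{app:shots}

Put $\mathbf c(H')=(C_{H'}(t_k))_{k=0}^{N_t}$. Its first entry is always $1$.
All Bohr frequencies of matrices in $\mathcal K$ lie in $[-2h,2h]$, so distinct frequencies give distinct nodes $z=e^{i\omega t_1}$.
The difference $C_{H'}-C_H$ has at most $2D^2$ frequencies.
By invertibility of the Vandermonde matrix, $\mathbf c(H')=\mathbf c(H)$ implies $C_{H'}=C_H$.
By Theorem~\ref{thm:main} or~\ref{thm:local}, the set $\mathcal E$ of such $H'\in\mathcal K$ is the orbit of $H$
under the transformations~\eqref{eq:equiv} with $c=0$, with $U$ orthogonal in the real case.
These form a compact group of isometries preserving $\mathbf c$.

Next suppose that a traceless direction $\dot H$ preserves $\mathbf c$ to first order.
Write $C_H(t)=\sum_\nu p_\nu e^{i\omega_\nu t}$, where the zero frequency is included. Then
\[
\sum_\nu(\dot p_\nu+it_kp_\nu\dot\omega_\nu)z_\nu^k=0,\qquad 0\le k\le N_t .
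\]
There are at most $D^2$ nodes, so the confluent Vandermonde matrix has full column rank.
Hence all weights and frequencies are stationary.
So $\dot E_j=0$, and $\dot H=[A,H]$ with $A$ anti-Hermitian.
The induced variation $\dot M=[M,A]$ preserves all $|M_{jk}|^2$.

In the complex case, Theorem~\ref{thm:phase}(b) shows that $A$ commutes with $\sigma$ after subtracting a matrix diagonal in the energy basis.
In the real case, $A$ can be taken real, and $M_{jk}\dot M_{jk}=0$ makes $\dot M$ diagonal.
Since $\dot M$ anticommutes with $M$, it vanishes.
In both cases $\dot H$ is tangent to $\mathcal E$.

Thus $d\mathbf c$ is injective on the normal space of $\mathcal E$.
Taylor's theorem near $\mathcal E$, and compactness away from it, give a finite $\chi$ with
\[
\mathrm{dist}(H',\mathcal E)\le\chi\,\|\mathbf c(H')-\mathbf c(H)\|_\infty\qquad\text{for all }H'\in\mathcal K .
\]
With $n_s$ shots for each of the two preparations, Hoeffding's inequality gives
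$P[|\hat C(t_k)-C_H(t_k)|>\delta]\le2e^{-n_s\delta^2}$, as in Ref.~\cite{qkl}.
Take $\delta=\varepsilon/(2\chi)$ and $n_s=\lceil\delta^{-2}\ln(2N_t/\eta)\rceil$.
With probability at least $1-\eta$, all $N_t$ estimates are within $\delta$.
The minimizing property of $\hat H$ then gives $\|\mathbf c(\hat H)-\mathbf c(H)\|_\infty\le2\delta$,
and so $\mathrm{dist}(\hat H,\mathcal E)\le\varepsilon$. \qed

\end{document}
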